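# A Converse Analysis of Convergence Time for Stochastic Optimization without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic optimization with time average constraints when no Lagrange multiplier is assumed. Constants may depend on the problem, as they do in the known $O(\epsilon^{-2})$ convergence time bound for drift-plus-penalty. It is first shown that drift-plus-penalty with $V=1/\epsilon$ has this convergence time only if a multiplier exists. The remaining results concern arbitrary algorithms for bounded feasible problems with unknown statistics. Suppose the set of attainable constraint levels approaches its tangent cone with relative error $O(\log^{-\beta}(1/\rho))$ at scale $\rho$, where $0\le\beta\le 1/2$. Then convergence time $O(\epsilon^{-2}\log^{1-2\beta}(1/\epsilon))$ is achievable. With two or more constraints, no algorithm achieves a smaller order on every such problem. The case $\beta=0$ covers all bounded feasible problems, and $\beta=1/2$ covers those with one constraint or with semialgebraic constraint levels. Finally, with two or more constraints, any algorithm that saves the logarithm throughout the class $\beta=1/2$ needs nearly $\epsilon^{-3}$ slots on some other feasible problem, along a sequence of values of $\epsilon$. The exponent 3 is sharp.

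## I. Introduction

Let $K\ge 1$ be an integer and let $\omega(0),\omega(1),\ldots$ be i.i.d. random events. On slot $t$ a controller sees $\omega(t)$ and selects $y(t)=(y_0(t),\ldots,y_K(t))$ from a nonempty compact set $\mathcal Y(\omega(t))\subset\mathbb R^{K+1}$ that depends measurably on the event. Write $y=(y_0,y')$ and $\overline y(t)=\frac1t\sum_{\tau=0}^{t-1}\mathbb E[y(\tau)]$. The problem is:

$$
\begin{aligned}
\text{Minimize:}\quad&\limsup_{t\to\infty}\overline y_0(t)\\
\text{Subject to:}\quad&\limsup_{t\to\infty}\overline y_k(t)\le 0\quad\forall k\in\{1,\ldots,K\}.
\end{aligned}
$$

This is the problem of Neely [1], with the right-hand sides absorbed into the $y_k$. As in [1], every problem is assumed feasible, with $\mathbb E|y_0(t)|$ and $\mathbb E\|y'(t)\|^2$ bounded uniformly over slots and policies. A problem is called *bounded* if all option sets lie in a known ball, which is scaled to be the unit ball.

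Let $\mathcal R$ be the closure of the set of expectations achievable on one slot. It is compact and convex, and it contains every $\overline y(t)$. The optimal value $y_0^{opt}$ is the minimum of $y_0$ over $y\in\mathcal R$ with $y'\le0$, and $y^{opt}$ denotes a minimizer [1], [2]. A *Lagrange multiplier* is a vector $\mu\ge0$ such that $y_0+\mu\cdot y'\ge y_0^{opt}$ for all $y\in\mathcal R$.

An *algorithm* is any causal, possibly randomized, decision rule. It may use the map $\mathcal Y$ and a parameter $\epsilon>0$, but it is not told the distribution of $\omega(t)$. Its error is

$$e(t)=\max\{0,\ \overline y_0(t)-y_0^{opt},\ \overline y_1(t),\ldots,\overline y_K(t)\}.$$

It has *convergence time* $T(\epsilon)$ on a problem if there is a constant $C$ such that, for all sufficiently small $\epsilon$,

$$e(t)\le C\epsilon\qquad\forall t\ge T(\epsilon).$$

The constant $C$, the function $T$, and the meaning of "sufficiently small" may all depend on the problem.

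The main theorem of [1] states that drift-plus-penalty has convergence time $O(\epsilon^{-2})$ whenever a Lagrange multiplier exists. That hypothesis replaced the stronger Slater condition. The question here is how much further it can be weakened, either for the same algorithm or for any other.

### A. Contributions of the current paper

For drift-plus-penalty with $V=1/\epsilon$, the hypothesis cannot be weakened at all (Theorem 1). For general algorithms, a different property becomes relevant. Define

$$\mathcal C=\{y'+z:\ y\in\mathcal R,\ z\in\mathbb R^K_+\}.$$

This closed convex set consists of the right-hand sides that make the constraints feasible, so $0\in\mathcal C$. Its tangent cone $\mathcal T$ at $0$ is the closure of $\bigcup_{s>0}s\,\mathcal C$. Define

$$\eta(\rho)=\sup\left\{\frac{\operatorname{dist}(z,\mathcal C)}{\|z\|}:\ z\in\mathcal T,\ 0<\|z\|\le\rho\right\}.$$

The function $\eta$ is nondecreasing and at most 1. By Dini's theorem it tends to zero as $\rho\to0$. For $0\le\beta\le1/2$, let $\mathcal P_\beta$ be the class of bounded feasible problems with $K$ constraints for which

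$$\eta(\rho)=O\big(\log^{-\beta}(1/\rho)\big)\quad\text{as }\rho\to0.$$

In particular, $\mathcal P_0$ contains every bounded feasible problem. Two results are proved for each $K\ge2$.

1. **The optimal convergence time on $\mathcal P_\beta$ has order $\epsilon^{-2}\log^{1-2\beta}(1/\epsilon)$.** This order is achievable on every problem of the class (Theorem 4), and no algorithm has a smaller order on every problem of the class (Theorems 2 and 3). Thus $\beta=1/2$ is the exact threshold on this scale for an $O(\epsilon^{-2})$ guarantee.

2. **Saving the logarithm on regular problems costs almost a factor of $1/\epsilon$ elsewhere.** Suppose an algorithm has convergence time $o(\epsilon^{-2}\log(1/\epsilon))$ on every problem of $\mathcal P_{1/2}$. Then for each $\kappa>0$ there is a problem in $\mathcal P_0$ on which its convergence time is not $O(\epsilon^{-3+\kappa})$ (Theorem 3). The exponent 3 cannot be increased (Theorem 4).

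Each lower bound gives one fixed problem on which the algorithm is slow along a sequence $\epsilon\to0$. Bounds in which the problem changes with $\epsilon$ do not imply this, because constants are allowed to depend on the problem. The upper bounds count slots only, and no claim is made about computation per slot.

### B. Applications

Membership in $\mathcal P_{1/2}$ places no condition on the objective other than boundedness. If $K=1$, or the Slater condition holds, or $\mathcal C$ is polyhedral, then $\eta(\rho)=0$ for small $\rho$. If $\mathcal C$ is semialgebraic, then $\eta$ is a semialgebraic function that tends to zero, so $\eta(\rho)=O(\rho^a)$ for some $a>0$. This covers finitely many events with semialgebraic option sets. Theorem 4 gives convergence time $O(\epsilon^{-2})$ for all these bounded problems, with or without a multiplier.

The lower bounds use the power minimization application of [1]. The system is a downlink with two users, Bernoulli arrivals, and a static channel. Only the two arrival rates are unknown.

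### C. Prior work

The analysis in [1], [2] gives $O(\epsilon^{-3})$ convergence time for drift-plus-penalty without a multiplier. Multipliers yield the same improvement from exponent 3 to 2 for a Frank-Wolfe method in [3]. Related assumptions appear in [4], and the bounds in [5] depend on a parameter that measures the tradeoff between objective and constraints.

The closest recent result is by Yu, Lee and Lee [6], who build on the exponential Lyapunov function of [7]. They treat online convex optimization with stochastic constraints, where functions are revealed after each decision. With no regularity assumption they obtain regret $O(\sqrt t)$ and violation $O(\sqrt t\log t)$, which corresponds to convergence time $O(\epsilon^{-2}\log^2(1/\epsilon))$. Optimistic estimation gives errors of order $\sqrt{\log t/t}$ for finitely many actions in [8]. The upper bound for $\beta=0$ below uses that principle and is included to show tightness. Estimating the optimal value in doubling frames and enforcing it as a constraint follows [9], and the enforcement step is Blackwell's approachability argument [10].

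Existing converses for expected time averages include $\Omega(1/\epsilon)$ in [11] and an error bound of $\Omega(\log t/t)$ for smooth utilities in [12]. The latter builds on the nested interval argument of [13]. Lower bounds for one fixed distribution also have a history in learning theory [14]. The change of measure in Lemma 3 is the Cauchy-Schwarz argument used by Brown and Low [15] to quantify the cost of superefficiency. The new ingredients here are the downlink construction and a test that locates the apex of the tangent cone from samples.

## II. Drift-plus-penalty analysis

### A. The basic inequality

Drift-plus-penalty starts from $Q(0)=0\in\mathbb R^K$ and uses $V=1/\epsilon$. It selects $y(t)$ to minimize $Vy_0+Q(t)\cdot y'$ and sets $Q(t+1)=\max[Q(t)+y'(t),0]$ entrywise. Let $\Delta(\tau)=\frac12\|Q(\tau+1)\|^2-\frac12\|Q(\tau)\|^2$. Section II-H of [1] shows that there is a constant $B$ such that, for every slot $\tau$ and every $y^*\in\mathcal R$,

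$$\mathbb E[\Delta(\tau)]+V\mathbb E[y_0(\tau)]\le B+Vy_0^*+\sum_{k=1}^K\mathbb E[Q_k(\tau)]\,y_k^*.\tag{1}$$

### B. Necessity of a multiplier

For $r\ge0$, define the gain from relaxing the constraints:

$$g(r)=y_0^{opt}-\min\{y_0:\ y\in\mathcal R,\ y_k\le r\ \ \forall k\ge1\}.$$

This function is concave and nondecreasing, and $g(0)=0$. Compactness of $\mathcal R$ gives $g(r)\to0$ as $r\to0$.

If $g(r)\le\Lambda r$ for all $r$, then $y_0+\Lambda\max\{0,y_1,\ldots,y_K\}\ge y_0^{opt}$ on $\mathcal R$. The minimax theorem on $\mathcal R\times\{\mu\ge0:\sum_k\mu_k\le\Lambda\}$ then gives a multiplier. So, in the absence of a multiplier,

$$\Lambda(r):=g(r)/r\to\infty\quad\text{as }r\to0.\tag{2}$$

**Theorem 1.** Under the feasibility and moment assumptions of Section I, drift-plus-penalty with $V=1/\epsilon$ has convergence time $O(\epsilon^{-2})$ on a problem if and only if that problem has a Lagrange multiplier.

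*Proof.* Sufficiency is Theorem 1 of [1]. Suppose there is no multiplier, but $e(t)\le C\epsilon$ for all small $\epsilon$ and all $t\ge T=\lceil C/\epsilon^2\rceil$. Put $r=C\epsilon$ and $\Lambda=\Lambda(r)$. Since $\overline y(t)\in\mathcal R$,

$$\overline y_0(t)\ge y_0^{opt}-g(r)\qquad\forall t\ge T.\tag{3}$$

Summing (1) with $y^*=y^{opt}$ and using (3) gives

$$\mathbb E\|Q(t)\|^2\le2t(B+C\Lambda)\qquad\forall t\ge T.$$

Let $M=\lceil\Lambda^{1/3}\rceil$. Then $\sum_k\mathbb E[Q_k(\tau)]=O(\Lambda^{2/3}/\epsilon)$ uniformly over $T\le\tau<MT$.

Now sum (1) over $\tau<MT$. For $\tau<T$ take $y^*=y^{opt}$. For $\tau\ge T$ take the minimizer that defines $g(2r)$. Divide by $VMT$, drop the final queue term, and apply (3) at time $MT$:

$$-g(r)\le B\epsilon-(1-1/M)\,g(2r)+O(r\Lambda^{2/3}).$$

Since $r\Lambda^{2/3}=g(r)\Lambda^{-1/3}$, there is a constant $C'$ such that, for all small $r$,

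$$g(2r)\le\big(1+C'\Lambda(r)^{-1/3}\big)g(r).\tag{4}$$

Apply (4) at $r_i=2^{-i}$. By (2), the factor in (4) is eventually at most $4/3$, which implies $\Lambda(r_i)\ge\frac32\Lambda(r_{i-1})$. Hence $\sum_i\Lambda(r_i)^{-1/3}<\infty$, and the product of the factors in (4) converges. This keeps $g(r_i)$ bounded away from zero, a contradiction. ∎

### C. An example

The slowdown can be polynomial even for a static convex program. Fix $0<\kappa<1$ and let $\mathcal Y=\{(-x^\kappa,x):0\le x\le1\}$. Here $Q(t)=t\,\overline y_1(t)$ is nondecreasing.

If $\overline y_1(t)\le C\epsilon<1$, then some slot $\tau<t$ has $x(\tau)\le C\epsilon$. The first order condition on that slot gives $Q(\tau)\ge\kappa V(C\epsilon)^{\kappa-1}$. Therefore $t\ge\kappa C^{\kappa-2}\epsilon^{-3+\kappa}$. In contrast, Theorem 4 gives $O(\epsilon^{-2})$ for this problem because $K=1$.

## III. A two-user downlink

### A. Transmission modes

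Fix $\beta\in(0,1/2]$ and a number $A$ with $A^\beta\ge4$, so that $A\ge16$. For $j\ge0$ define

$$d_j=\exp(-A^j),\qquad\alpha_j=A^{-\beta j}.$$

Then $d_{j+1}=d_j^A$ and $\alpha_j\ge d_j$. For $j\ge1$,

$$\sum_{i>j}\alpha_i\le\frac{\alpha_j}3,\qquad\sum_{i>j}d_i\le2d_{j+1},\qquad\sum_{i\ge j}d_i^2\le2d_j^2,\qquad72\,d_{j+1}\le\alpha_jd_j.$$

A *mode* is a binary sequence $b=(b_1,b_2,\ldots)$. Let $s_j(b)=\sum_{1\le i<j}b_i\alpha_i$ and $s(b)=\sum_{i\ge1}b_i\alpha_i\le1/3$. Define

$$x(b)=\sum_{j\ge1}b_jd_j,\qquad\psi(b)=\sum_{j\ge1}b_jd_j\Big(s_j(b)+\frac{\alpha_j}2\Big),\qquad p(b)=\sum_{j\ge1}b_jd_{j-1}^2.$$

Mode $b$ uses power $p(b)$ and serves the users at rates

$$r(b)=\Big(\tfrac12+x(b),\ \tfrac12-\psi(b)\Big).$$

The random event is an arrival vector $a\in\{0,1\}^2$. The option set is

$$\mathcal Y(a)=\{(p(c),\ a-r(c)):\ c\text{ a mode}\}.$$

It is compact and lies in the unit ball, because $p<0.28$ and all rates lie in $[0.49,0.51]$.

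In problem $P_b$, the two arrivals are independent Bernoulli variables with mean vector $r(b)$. Always using mode $b$ is feasible, so $y_0^{opt}\le p(b)$. For $K>2$, append constraints with $y_k\equiv0$. This does not increase $\eta$ or change the error.

Call $b$ a *corner of order $i$* if $b_i=0$ and $b_l=1$ for all $l>i$.

### B. Geometry of the rate region

For $m\in[0,1]$, define the weighted service deficit

$$\Phi_m(b,c)=(m,1)\cdot(r(b)-r(c))=\psi(c)-\psi(b)-m\,(x(c)-x(b)).$$

**Lemma 1.** Suppose $b$ and $c$ first differ at digit $j$.

a) For $m=s(b)$, one has $\alpha_jd_j/8\le\Phi_m(b,c)\le\alpha_jd_j$.

b) If $b$ is a corner of order $i$ and $m=s(b)+\alpha_i/12$, then $\Phi_m(b,c)\ge\alpha_id_j/24$.

*Proof.* Digits before $j$ cancel. Digit $j$ contributes

$$(c_j-b_j)\,d_j\,\big(s_j(b)+\alpha_j/2-m\big).\tag{5}$$

Each later digit $l$ contributes at most $\frac43d_l$ in absolute value. Their total is at most $3d_{j+1}\le\alpha_jd_j/24$.

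Take $m=s(b)$. If $b_j=0$, then $m-s_j(b)\in[0,\alpha_j/3]$. If $b_j=1$, then $m-s_j(b)\in[\alpha_j,4\alpha_j/3]$. In both cases (5) lies between $\alpha_jd_j/6$ and $5\alpha_jd_j/6$. This proves (a).

For (b), if $j>i$ then $b_j=1$, and (5) is at least $d_j(\alpha_j/2+\alpha_i/12)$. If $j\le i$, then (5) is at least $d_j(\alpha_j/6-\alpha_i/12)\ge\alpha_jd_j/12$. Subtracting $\alpha_jd_j/24$ proves the claim in both cases. ∎

**Lemma 2.** If $b$ is a corner, or if $b$ has no three consecutive equal digits, then $P_b\in\mathcal P_\beta$.

*Proof.* Let $\Psi$ be the convex function whose graph is the lower boundary of the convex hull of the points $(x(c),\psi(c))$. By Lemma 1a, $\Psi(x(c))=\psi(c)$, and $s(c)\ge0$ is a subgradient at that point. In particular, $\Psi$ is nondecreasing.

The sequence $b$ contains both digits, so $x=x(b)$ is interior to the domain of $\Psi$. Near zero, $\mathcal C$ is the set $\{z:z_2\ge\Psi(x-z_1)-\Psi(x)\}$. The cone $\mathcal T$ is obtained by replacing this difference with the directional derivative $\Psi'(x;-z_1)$. For small $\rho$, convexity gives

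$$\eta(\rho)\le\max_{h\in\{\rho,-\rho\}}\frac{\Psi(x+h)-\Psi(x)-\Psi'(x;h)}{\rho}.\tag{6}$$

Flipping digit $l$ moves $x$ by $+d_l$ if $b_l=0$ and by $-d_l$ if $b_l=1$. Use the upper bound in Lemma 1a, convexity, and $\Psi'(x;h)\ge s(b)h$. These show that the term of (6) with the corresponding sign is at most $\alpha_l$ whenever $\rho\le d_l$.

Choose $j$ with $d_{j+1}<\rho\le d_j$. If no three consecutive digits are equal, both signs are available with $l\in\{j-2,j-1,j\}$. If $b$ is a corner, the negative sign is available with $l=j$ for small $\rho$. The positive term is then zero: no point $x(c)$ lies immediately to the right of $x$, so $\Psi$ is affine there. In both cases,

$$\eta(\rho)\le\alpha_{j-2}=A^{3\beta}\alpha_{j+1}\le A^{3\beta}\log^{-\beta}(1/\rho).\qquad∎$$

### C. Small errors force correct digits

Fix an algorithm and a value of its parameter. Write $e(b,t)$ for its error on $P_b$. Let $N_j(b,t)$ be the expected fraction of the first $t$ slots on which, under $P_b$, the selected mode differs from $b$ somewhere among digits $1,\ldots,j$.

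If $c(\tau)$ is the selected mode, the time average of $\mathbb E[\Phi_m(b,c(\tau))]$ equals $m\overline y_1(t)+\overline y_2(t)$. This is at most $2e(b,t)$. Lemma 1 therefore gives

$$N_j(b,t)\le\frac{16\,e(b,t)}{\alpha_jd_j}\quad\text{for every }b,\tag{7}$$

$$N_j(b,t)\le\frac{48\,e(b,t)}{\alpha_id_j}\quad\text{for a corner of order }i.\tag{8}$$

### D. Correct digits waste power on a nearby problem

Define an early time and a late time:

$$t_j=\left\lfloor A^{j-1}d_j^{-2}/5\right\rfloor,\qquad t_j'=\left\lceil d_j^{-3+6/A}\right\rceil.$$

For large $j$, one has $d_j^{-2}\le t_j\le t'_j\le2d_j^{-3+6/A}$.

**Lemma 3.** There is a $j_0$, depending only on $A$, such that the following holds for all $j\ge j_0$, every algorithm, and every parameter value. Suppose $b$ and $\tilde b$ first differ at digit $j$, with $b_j=1$ and $\tilde b_j=0$. Then

$$N_j(b,t_j)\le1/2\quad\Longrightarrow\quad e(\tilde b,t_j')>d_j.$$

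*Proof.* Put $d=d_{j-1}=d_j^{1/A}$. Write $\mathbb E$ and $\tilde{\mathbb E}$ for expectations under $P_b$ and $P_{\tilde b}$. Let $L$ be the likelihood ratio of $P_b$ to $P_{\tilde b}$ for the arrivals on the first $t_j$ slots.

The first rates differ by at most $1.01d_j$, and the second rates by at most a third of that. Both arrival variances exceed $0.24$. Hence

$$\tilde{\mathbb E}[L^2]=\prod_{k=1}^2\left(1+\frac{(r_k(b)-r_k(\tilde b))^2}{r_k(\tilde b)(1-r_k(\tilde b))}\right)^{t_j}\le e^{5t_jd_j^2}\le\frac1d.$$

Let $X\in[0,1]$ be the fraction of these slots on which the selected mode agrees with $b$ through digit $j$. It depends only on these arrivals and the algorithm's own randomness. By Cauchy-Schwarz,

$$\frac14\le\mathbb E[X]^2=\tilde{\mathbb E}[LX]^2\le\tilde{\mathbb E}[L^2]\,\tilde{\mathbb E}[X].$$

Thus $\tilde{\mathbb E}[X]\ge d/4$.

Every mode $c$ satisfies

$$
\begin{aligned}
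p(c)-p(\tilde b)\ \ge\ &d^2\,\mathbf 1\{c\text{ agrees with }b\text{ through digit }j\}-2d_j^2\\
&-\mathbf 1\{c\text{ differs from }\tilde b\text{ before digit }j\}.
\end{aligned}
$$

Average this over the first $t_j'$ slots under $P_{\tilde b}$. Write $\tilde e=e(\tilde b,t'_j)$, use $y_0^{opt}\le p(\tilde b)$, and apply (7) at digit $j-1$:

$$\tilde e\ge\frac{d^3}4\cdot\frac{t_j}{t_j'}-2d_j^2-\frac{16\,\tilde e}{\alpha_{j-1}d}.$$

Since $\alpha_{j-1}\ge d$ and $t_j/t'_j\ge d_j/(2d^6)$, this gives

$$\frac{17\,\tilde e}{d^2}\ge\frac{d_j}{8d^3}-2d_j^2.$$

So $\tilde e\ge d_j/(136d)-d_j^2$, which exceeds $d_j$ for large $j$. ∎

Note that the conclusion concerns the late time $t'_j$. The power wasted before time $t_j$ remains in the average, and (7) prevents the controller from recovering it later with cheaper modes.

## IV. Convergence time lower bounds

### A. The classes with $\beta>0$

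**Theorem 2.** Let $K\ge2$ and $0<\beta\le1/2$. No algorithm has convergence time $o(\epsilon^{-2}\log^{1-2\beta}(1/\epsilon))$ on every problem in $\mathcal P_\beta$.

*Proof.* Suppose one does. Let $\mathcal B$ be the set of sequences with $b_j=0$ for $j\equiv1\pmod 3$ and $b_j=1$ for $j\equiv2\pmod3$. Digits at multiples of 3 are free. By Lemma 2, $P_b\in\mathcal P_\beta$ for all $b\in\mathcal B$.

For positive integers $j$ and $m$, put $\epsilon_{j,m}=\alpha_jd_j/(32m)$. Say that $b$ *passes* $(j,m)$ if the algorithm, run with parameter $\epsilon_{j,m}$, satisfies

$$e(b,t)\le m\epsilon_{j,m}\qquad\forall t\ge t_j.$$

For fixed $m$ and $j\to\infty$,

$$\epsilon_{j,m}^{-2}\log^{1-2\beta}(1/\epsilon_{j,m})\sim1024\,m^2A^jd_j^{-2}=O(t_j).$$

The hypothesis therefore implies that each $b\in\mathcal B$ has an $m$ for which it passes $(j,m)$ for all large $j$.

Fix $m$, a multiple $j\ge j_0$ of 3, and the first $j-1$ digits of a sequence in $\mathcal B$. Suppose some continuation $b$ with $b_j=1$ passes $(j,m)$. Then (7) gives $N_j(b,t_j)\le1/2$. By Lemma 3, every continuation with digit $j$ equal to 0 has error greater than $d_j>m\epsilon_{j,m}$ at time $t_j'$, and so fails. In every case, then, digit $j$ can be chosen so that all continuations fail $(j,m)$.

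Assign integers $m_j$ to the multiples $j\ge j_0$ of 3 so that each positive integer occurs infinitely often. Choose the free digits in order, making all continuations fail $(j,m_j)$. For every $m$, the resulting $b\in\mathcal B$ fails $(j,m)$ for infinitely many $j$. This is a contradiction. ∎

### B. A cubic lower bound

At a corner, (8) has the fixed factor $\alpha_i$ in place of the vanishing factor $\alpha_j$. Any saving over $\epsilon^{-2}\log(1/\epsilon)$ at a corner is therefore enough to trigger Lemma 3.

**Theorem 3.** Let $K\ge2$. Suppose an algorithm has convergence time $o(\epsilon^{-2}\log(1/\epsilon))$ on every problem in $\mathcal P_{1/2}$. Then for each $\kappa>0$ there is a problem in $\mathcal P_0$ on which it does not have convergence time $O(\epsilon^{-3+\kappa})$. In particular, no algorithm has convergence time $o(\epsilon^{-2}\log(1/\epsilon))$ on every problem in $\mathcal P_0$.

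*Proof.* Use the downlink with $\beta=1/2$ and $A>\max\{16,7/\kappa\}$. By Lemma 2, the hypothesis applies to every corner. Starting from any corner $b^{(1)}$, construct $b^{(2)},b^{(3)},\ldots$ as follows.

Let $b^{(m)}$ have order $i$. Let $C\ge1$ and $T(\epsilon)=o(\epsilon^{-2}\log(1/\epsilon))$ be the error constant and convergence time on its problem. Put $\theta=\alpha_i/(96Cm)$. As $j\to\infty$, one has $T(\theta d_j)=o(t_j)$.

Choose $j>\max\{i,j_0\}$ large enough that the convergence guarantee applies at $\epsilon_m=\theta d_j$, and that

$$T(\epsilon_m)\le t_j,\qquad t_j'\ge\epsilon_m^{-3+7/A}.$$

The second inequality holds once $d_j^{-1/A}\ge\theta^{-3+7/A}$. With parameter $\epsilon_m$, inequality (8) gives

$$N_j(b^{(m)},t_j)\le48C\theta/\alpha_i\le1/2.$$

Obtain $b^{(m+1)}$ by changing digit $j$ to zero. This is a corner of order $j$.

The changed positions increase, so the corners converge digit by digit to a sequence $b^*$. For each $m$, the first difference between $b^{(m)}$ and $b^*$ is the position $j$ chosen at step $m$. Lemma 3 shows that, with parameter $\epsilon_m$,

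$$e(b^*,t_j')>d_j\ge m\epsilon_m.$$

Since $\epsilon_m\to0$, any convergence time on $P_{b^*}$ must exceed $\epsilon_m^{-3+7/A}$ at $\epsilon=\epsilon_m$ for all large $m$. As $7/A<\kappa$, it is not $O(\epsilon^{-3+\kappa})$. The last claim follows by taking $\kappa=1/2$, since $\mathcal P_{1/2}\subseteq\mathcal P_0$. ∎

## V. A matching algorithm

All problems in this section are bounded, and $K\ge1$ is arbitrary. The letter $C$ denotes constants that may depend on the problem but on nothing else.

The algorithm estimates $y_0^{opt}$ and then enforces the estimate as an extra constraint. Near the origin, sampling error acts almost as a translation of $\mathcal C$. The algorithm identifies the relevant part of this translation by searching for points at which the empirical set looks like a cone.

### A. The algorithm

Decisions on slots 0 and 1 are arbitrary. For $n=2,4,8,\ldots$, frame $n$ consists of slots $n,\ldots,2n-1$. Put

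$$\sigma=n^{-1/2},\qquad\rho_n=4\sigma\sqrt{\log n},\qquad\gamma_n=1/\log(1+\log n).$$

For $u\in\mathbb R^{K+1}$, define

$$J(u)=\mathbb E\Big[\min_{y\in\mathcal Y(\omega)}u\cdot y\Big]=\min_{y\in\mathcal R}u\cdot y,\qquad\hat J(u)=\frac1n\sum_{\tau=0}^{n-1}\min_{y\in\mathcal Y(\omega(\tau))}u\cdot y.$$

Let $\hat{\mathcal C}$ be the version of $\mathcal C$ for the empirical distribution of the first $n$ events, and let $\hat F(x)=\operatorname{dist}(x,\hat{\mathcal C})$. Frame $n$ has three steps.

1. **Cone test.** Let $\mathcal Z$ be the set of $z\in\mathbb R^K$ with $\|z\|\le\rho_n$ such that
$$|\hat F(z+2x)-2\hat F(z+x)|\le\gamma_n\|x\|+3\sigma\quad\text{whenever }\|x\|\le2\rho_n.\tag{9}$$
In the *untested* version, $\mathcal Z$ is the whole ball of radius $\rho_n$.

2. **Target.** For $\lambda\in\mathbb R_+^K$, define the margin
$$m(\lambda)=\max\Big\{\lambda\cdot z:\ z\in\mathcal Z\cup\{0\},\ \|z\|\le4\sigma\sqrt{\log(2+\|\lambda\|)}\Big\}.$$
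Set
$$\hat f=\min\Big\{1,\ \sup_{\lambda\ge0,\ \|\lambda\|\le\sqrt n}\big[\hat J(1,\lambda)-m(\lambda)\big]\Big\}.$$
Taking $\lambda=0$ shows that $\hat f\ge-1$.

3. **Control.** Start the frame with $Q(n)=0\in\mathbb R^{K+1}$. On each slot select $y(t)$ to minimize $Q(t)\cdot y$, and set
$$Q(t+1)=\max\big[Q(t)+y(t)-(\hat f,0,\ldots,0),\ 0\big].$$

### B. Sampling error

There is a measurable $\phi(\omega)\in\operatorname{conv}\mathcal Y(\omega)$ with $\mathbb E[\phi(\omega)]=y^{opt}$. Indeed, such selections form a weakly compact subset of $L^2$, so their expectations form a compact set that contains $\mathcal R$. Define

$$\xi=(\xi_0,\xi')=\frac1n\sum_{\tau=0}^{n-1}\phi(\omega(\tau))-y^{opt},\qquad W=\|\xi\|/\sigma.$$

Since $(y^{opt})'\le0$,

$$\hat J(1,\lambda)\le y_0^{opt}+\xi_0+\lambda\cdot\xi'\qquad\forall\lambda\ge0.\tag{10}$$

Three standard concentration results are used [16].

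- We have $\mathbb E[W]\le1$, and the bounded differences inequality gives $\Pr[W\ge1+s]\le e^{-s^2/2}$. Hence
$$\Pr[\|\xi\|>\rho_n]\le n^{-2},\qquad\mathbb E\big[We^{W^2/16}\big]\le C.\tag{11}$$
- By Hoeffding's lemma, $\hat J(u)-\hat J(v)-J(u)+J(v)$ is sub-Gaussian with variance parameter $\sigma^2\|u-v\|^2$. Dudley's entropy bound on the unit ball gives
$$\mathbb E[S]\le C\sigma,\qquad\text{where }S=\sup_{\|u\|\le1}|\hat J(u)-J(u)|.\tag{12}$$
- Bernstein's inequality implies that an average of $n$ i.i.d. variables in $[0,3]$ with mean $G$ is within $\sqrt{6Gs/n}+2s/n$ of $G$, with probability at least $1-2e^{-s}$.

Let $F(x)=\operatorname{dist}(x,\mathcal C)$.

**Lemma 4.** For large $n$, with probability at least $1-1/n$,

$$|\hat F(\xi'+x)-F(x)|\le\sigma\quad\text{whenever }\|x\|\le6\rho_n.$$

*Proof.* On $U=\{u\in\mathbb R_+^K:\|u\|\le1\}$, define

$$G_\omega(u)=u\cdot(\phi(\omega)-y^{opt})'-\min_{y\in\mathcal Y(\omega)}u\cdot y'.$$

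This function takes values in $[0,3]$ and is 3-Lipschitz. Its mean is $G(u)=-J(0,u)$, and its empirical mean is $\hat G(u)=u\cdot\xi'-\hat J(0,u)$. The dual formula for distance to a convex set gives

$$F(x)=\max_{u\in U}[-G(u)-u\cdot x],\qquad\hat F(\xi'+x)=\max_{u\in U}[-\hat G(u)-u\cdot x].\tag{13}$$

Apply Bernstein's inequality on a $(1/n)$-net of $U$ with at most $(3n)^K$ points. With probability at least $1-1/n$,

$$|\hat G(u)-G(u)|\le C\big(\rho_n\sqrt{G(u)}+\rho_n^2\big)\qquad\forall u\in U.\tag{14}$$

Both maxima in (13) are nonnegative. So a maximizer $u$ of either one satisfies $\min\{G(u),\hat G(u)\}\le\|x\|\le6\rho_n$. By (14), it then satisfies $G(u)\le C\rho_n$ and

$$|\hat G(u)-G(u)|\le C\rho_n^{3/2}\le\sigma$$

for large $n$. The two maxima therefore differ by at most $\sigma$. ∎

### C. Locating the cone

Let $\mathcal L=\mathcal T\cap(-\mathcal T)$ be the largest subspace in $\mathcal T$. For a problem in $\mathcal P_\beta$, put

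$$\delta_n=\sigma\,(\log n)^{1/2-\beta}.$$

**Lemma 5.** Consider the tested version on a problem in $\mathcal P_\beta$ with $\beta>0$. For large $n$, with probability at least $1-2/n$,

$$\xi'\in\mathcal Z\qquad\text{and}\qquad\operatorname{dist}(z-\xi',\mathcal L)\le C\delta_n\quad\forall z\in\mathcal Z.$$

*Proof.* Assume $\|\xi\|\le\rho_n$ and the conclusion of Lemma 4. Let $H(x)=\operatorname{dist}(x,\mathcal T)$. This function is positively homogeneous and is unchanged by shifts in $\mathcal L$. The projection of $x$ onto $\mathcal T$ has norm at most $\|x\|$, so

$$0\le F(x)-H(x)\le\|x\|\,\eta(\|x\|).\tag{15}$$

At $z=\xi'$, the left side of (9) is therefore at most $3\sigma+2\|x\|\eta(4\rho_n)$. Since $\beta>0$, one has $2\eta(4\rho_n)\le\gamma_n$ for large $n$. Thus $\xi'\in\mathcal Z$.

Now let $z\in\mathcal Z$, and let $w$ be the component of $z-\xi'$ orthogonal to $\mathcal L$. Both $z-\xi'$ and $w$ have norm at most $2\rho_n$. Combining (9), (15), Lemma 4, and $\rho_n\eta(6\rho_n)\le C\delta_n$ gives

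$$|H(w+2x)-2H(w+x)|\le\gamma_n\|x\|+C\delta_n\quad\text{whenever }\|x\|\le2\rho_n.$$

Take $x=0$ and $x=-w$, and add the results:

$$H(w)+H(-w)\le\gamma_n\|w\|+C\delta_n.$$

The continuous function $H(v)+H(-v)$ vanishes only on $\mathcal L$. By compactness and homogeneity, it is at least $c_0\|v\|$ on $\mathcal L^\perp$ for some $c_0>0$. Since $\gamma_n\to0$, it follows that $\|w\|\le C\delta_n$ for large $n$. ∎

### D. Accuracy of the target

The next lemma says that the target is not much above $y_0^{opt}$ and is nearly attainable. It does not assert that $\hat f$ is close to $y_0^{opt}$ from below.

**Lemma 6.** Consider either the tested version on $\mathcal P_\beta$ with $\beta>0$, or the untested version with $\beta=0$. Then $\mathbb E[\hat f]\le y_0^{opt}+C\sigma$. Further, there is a $D\ge0$, determined by the first $n$ events, such that $\mathbb E[D]\le C\delta_n$ and

$$J(u)\le u_0\hat f+D\|u\|\qquad\forall u\in\mathbb R_+^{K+1}.\tag{16}$$

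*Proof.* Feasibility gives $J(u)\le u_0y_0^{opt}\le u_0$ for $u\ge0$. So $D=2$ always satisfies (16), and always $\hat f-y_0^{opt}\le2$. These bounds handle finitely many $n$ and any event of probability $O(1/n)$. It suffices to work on the event of Lemma 5 in the tested case, and on $\{\|\xi\|\le\rho_n\}$ in the untested case. In both cases $\xi'\in\mathcal Z$.

*The bound on $\hat f$.* By (10),

$$\hat f-y_0^{opt}\le\xi_0+\sup_{\lambda\ge0}[\lambda\cdot\xi'-m(\lambda)].$$

The bracket is nonpositive unless $\|\xi'\|>4\sigma\sqrt{\log(2+\|\lambda\|)}$. That inequality forces $\|\lambda\|\le e^{W^2/16}$. Since $m(\lambda)\ge0$, the supremum is at most $\sigma We^{W^2/16}$. Now apply (11).

*The bound on $D$.* Inequality (16) holds when $u_0=0$. By homogeneity it remains to treat $u=(1,\lambda)$ with $J(1,\lambda)>\hat f$. In this case $\hat f<1$. Put $\Lambda=2+\|\lambda\|$, so that $\|u\|\le\Lambda\le3\|u\|$.

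If $\|\lambda\|>\sqrt n$, then $J(1,\lambda)-\hat f\le2\le2\sigma\Lambda$. Otherwise, the definition of $\hat f$ gives

$$J(1,\lambda)-\hat f\le S\Lambda+m(\lambda).\tag{17}$$

In the untested case, $m(\lambda)\le\Lambda\rho_n=4\Lambda\delta_n$.

In the tested case, let $z$ attain $m(\lambda)$, and let $v$ be its projection onto $\mathcal L$. Lemma 5 and the definition of the margin give

$$\|z-v\|\le\|\xi\|+C\delta_n,\qquad\|v\|\le4\sigma\sqrt{\log\Lambda}.\tag{18}$$

These bounds are trivial if $z=0$.

Since $J(1,\lambda)>-1$ and $y_0\le1$ on $\mathcal R$, every $x\in\mathcal C$ satisfies $\lambda\cdot x\ge-2$. Suppose $v\ne0$ and put $r=\Lambda^{-1/2}$. The point $-rv/\|v\|$ belongs to $\mathcal T$, so it is within $r\eta(r)$ of $\mathcal C$. Therefore

$$\lambda\cdot v\le\Lambda\|v\|\big(2\Lambda^{-1/2}+\eta(\Lambda^{-1/2})\big)\le C\Lambda\sigma(\log\Lambda)^{1/2-\beta}\le C\Lambda\delta_n.$$

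The last step uses $\beta\le1/2$ and $\Lambda\le2+\sqrt n$. Together with (18), this gives $m(\lambda)\le C\Lambda(\|\xi\|+\delta_n)$.

In both cases, (17) shows that $D=C(S+\|\xi\|+\delta_n)$ satisfies (16). Its expectation is at most $C\delta_n$ by (12). ∎

### E. Bounding the error

Condition on the first $n$ events. Squaring the queue update and using (16) gives, throughout frame $n$,

$$\mathbb E\|Q(t+1)\|^2\le\mathbb E\|Q(t)\|^2+2D\,\mathbb E\|Q(t)\|+4.$$

By induction, $(\mathbb E\|Q(n+i)\|^2)^{1/2}\le iD+2\sqrt i$ for $0\le i\le n$. The queue update also gives, entrywise,

$$\sum_{\tau=n}^{n+i-1}\big[y(\tau)-(\hat f,0,\ldots,0)\big]\le Q(n+i).$$

Remove the conditioning and apply Lemma 6. For $1\le i\le n$, every entry of

$$\sum_{\tau=n}^{n+i-1}\big[\mathbb E[y(\tau)]-(y_0^{opt},0,\ldots,0)\big]$$

is at most

$$Cn\delta_n=C\sqrt n\,(\log n)^{1/2-\beta}.\tag{19}$$

**Theorem 4.** Let $K\ge1$.

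a) The untested algorithm has convergence time $O(\epsilon^{-2}\log(1/\epsilon))$ on every problem in $\mathcal P_0$.

b) The tested algorithm has convergence time $O(\epsilon^{-2}\log^{1-2\beta}(1/\epsilon))$ on every problem in $\mathcal P_\beta$, for each $0<\beta\le1/2$. It uses neither $\beta$ nor $\epsilon$.

c) Suppose the test is used exactly on those frames with $n\le N=\epsilon^{-2}\log(1/\epsilon)$. Then the convergence times in (b) still hold, and the convergence time is $O(\epsilon^{-3}\log(1/\epsilon))$ on every problem in $\mathcal P_0$.

*Proof.* Sum (19) over the frames that begin before time $t$. Their lengths are geometric, so for $t\ge2$,

$$e(t)\le Ct^{-1/2}(\log t)^{1/2-\beta}.$$

This proves (a) and (b).

For (c), first take a problem in $\mathcal P_\beta$ with $\beta>0$. The same error bound holds for $t\le N$. For $t>N$, every frame satisfies (19) with $\beta$ replaced by 0, so $e(t)\le C\sqrt{\log t/t}=O(\epsilon)$.

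Now take any problem in $\mathcal P_0$. The tested frames end by slot $2N$, and each slot contributes at most 2 to the accumulated error. Hence

$$e(t)\le4N/t+C\sqrt{\log t/t},$$

which is $O(\epsilon)$ for $t\ge N/\epsilon$. ∎

The algorithm in part (c) satisfies the hypothesis of Theorem 3. So the exponent 3 in that theorem cannot be increased.

## VI. Conclusions

A Lagrange multiplier is exactly what drift-plus-penalty with $V=1/\epsilon$ needs for $O(\epsilon^{-2})$ convergence time. On bounded problems, another algorithm achieves this time without a multiplier, provided that the attainable constraint levels approach their tangent cone at rate $\log^{-1/2}(1/\rho)$. With two or more constraints, this power of the logarithm is the threshold, and each smaller power has its own tight convergence time. The optimal order over all bounded feasible problems is then $\epsilon^{-2}\log(1/\epsilon)$. An algorithm that improves on this order throughout $\mathcal P_{1/2}$ must be nearly cubic on some other problem.
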